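# SHARP INTERIOR SMOOTHNESS OF OPTIMAL POLICY FUNCTIONS IN STRONGLY CONCAVE INFINITE-HORIZON PROBLEMS WITH STATE-DEPENDENT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discounted infinite-horizon problems with a compact convex state space $X\subset\mathbb R^d$, a compact convex correspondence $D\subseteq X\times X$, and a continuous, strongly concave transition reward are studied. For $D=X\times X$ and a reward of class $\mathcal C^2$, Gnecco and Sanguineti placed the optimal policy function in the Bessel potential spaces $\mathcal B^1_p$, $1<p<\infty$. It is shown that, for general $D$ and $2\le p<\infty$, this function belongs to $\mathcal B_p^{1/2+1/p}$ locally in the interior of $X$. For every $d\ge2$ and every discount factor, this order cannot be raised, even if $X$ and $D$ are polytopes and the reward is quadratic, so that all finite-horizon policies are piecewise affine. The bound is attained by an explicit three-dimensional instance, whose data are rational when the discount factor is. In two dimensions, an open set of such instances is exhibited in which almost every optimal policy fails to be Lipschitz continuous and a Baire-generic one attains the bound.

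**AMS Classification:** 90C39, 90C31, 46E35

**Keywords:** Dynamic programming, Infinite horizon, Optimal policy function, Bessel potential spaces, Linear constraints, Lower bounds.

## 1. INTRODUCTION

This paper is about the optimal decisions in

$$
\text{Problem }\Sigma_\infty:\qquad J^o(x_0)=\sup\Big\{\sum_{t=0}^\infty\beta^th(x_t,x_{t+1})\Big\}\quad\text{s.t. }(x_t,x_{t+1})\in D,\quad t=0,1,\dots
$$

The states lie in a compact convex set $X\subset\mathbb R^d$. The *correspondence* $D\subseteq X\times X$ is compact and convex, and $D(x)\triangleq\{y:(x,y)\in D\}$ is the nonempty set of successors of $x$. The *transition reward* $h$ is continuous and strongly concave, and $\beta\in(0,1)$ is the *discount factor*. We call $J^o$ the *value function*. The *optimal policy function* $g^o$ maps each state to its optimal successor.

To choose a family of approximators for $g^o$, one needs to know in advance how smooth $g^o$ is. Gnecco and Sanguineti [6, Proposition 5.2] showed that, when $h$ is of class $\mathcal C^2$ and $D=X\times X$, the policy is Lipschitz continuous and is the restriction of a function in the Bessel potential space $\mathcal B^1_p(\mathbb R^d)$ for each $1<p<\infty$. Their error bound for policy approximation [6, Proposition 4.3] also assumes that $g^o$ is Lipschitz continuous. The hypothesis $D=X\times X$ means that the current state puts no restriction on the next one. It typically fails in growth models, such as the one that motivates [6].

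We determine what remains of the smoothness result without this hypothesis. For $2\le p<\infty$, the policy belongs to $\mathcal B^{1/2+1/p}_p$ locally in the interior of $X$, and for $d\geq 2$ no higher order can be guaranteed. In particular, local membership in $\mathcal B^1_p$ survives exactly for $p\le2$.

The positive half has a short proof. Our main contribution is the lower bound, which holds already for *linear-quadratic instances*. By this we mean that $X$ and $D$ are polytopes with nonempty interiors and $h$ is a quadratic polynomial with negative-definite Hessian. For such data every finite-horizon policy is continuous and piecewise affine, so the loss of smoothness is caused by the infinite horizon. For each $\beta\in(0,1)$ we give two constructions.

- The first is an explicit instance with $d=3$ that attains the order $1/2+1/p$ for all $2\le p<\infty$ at once.
- The second is an open set of instances with $d=2$. In this set, almost every policy is not Lipschitz continuous, and a residual set of instances attains the order $1/2+1/p$ for all $2\le p<\infty$.

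Two is the least possible dimension, since linear-quadratic instances with $d=1$ have Lipschitz continuous policies.

Section 2 presents the three-dimensional instance. Section 3 reviews earlier work, proves the positive result, and gives a criterion for its sharpness. Section 4 contains the lower bounds and a comparison with the finite-horizon case. Section 5 collects the conclusions, and Section 6 lists questions left open. A lemma on concave functions is proved in the Appendix.

## 2. AN INSTANCE OF PROBLEM $\Sigma_\infty$

A firm has promised a stream of deliveries whose discounted average is $a$. It has a capacity $v$, which can be reduced but not increased. It also has a unit cost $r$, which it can lower by at most $2v$ per stage. Write $x=(a,v,r)$ and $y=(a',v',r')$ for two consecutive states. The current delivery $c$ is determined by $a=(1-\beta)c+\beta a'$, that is,

$$
c\triangleq\frac{a-\beta a'}{1-\beta}.
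$$

Let $M\triangleq80/(1-\beta)^2$ and $\psi(v,v')\triangleq v+v'-M(v^2+vv'+v'^2)$. The instance is

$$
\begin{aligned}
X&=\{(a,v,r):0\le a\le v\le1,\ 0\le r\le1\},\\
D&=\{(x,y)\in X\times X:\ 0\le c\le v,\ v'\le v,\ r'\ge r-2v\},\\
h(x,y)&=(4v-r)c-\tfrac14c^2-\tfrac\beta4(c-a')^2-3r^2-r'^2+\psi(v,v').
\end{aligned}\tag{1}
$$

Each $D(x)$ contains $x$. All the inequalities are strict at $x=(\frac14,\frac34,\frac12)$, $y=(\frac14,\frac12,\frac12)$, so $X$ and $D$ have nonempty interiors. Since $(4v-r)^2\le32v^2+2r^2$, the quadratic part of $-h$ is at least

$$
\big(\tfrac c2-4v+r\big)^2+\tfrac\beta4(c-a')^2+r^2+r'^2+\big(\tfrac M2-32\big)v^2+\tfrac M2v'^2 ,
$$

which is positive definite. Hence (1) is a linear-quadratic instance. It satisfies every hypothesis of [6, Proposition 5.2] other than $D=X\times X$, and its coefficients are rational when $\beta$ is.

## 3. STRUCTURAL PROPERTIES OF THE OPTIMAL POLICY FUNCTION

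### 3.1. Earlier results

- Montrucchio [8] proved Lipschitz continuity of $g^o$ for strongly concave problems with $D=X\times X$ and a smooth reward. This is the basis of [6, Proposition 5.2].

- When optimal paths are interior and $h$ is strongly concave and of class $\mathcal C^2$, the policy is of class $\mathcal C^1$ (Santos [15]). It need not be twice differentiable (Araujo [1]).

- Without interiority, strong concavity still gives local Hölder continuity with exponent $1/2$. Estimates such as (2) below are standard in this connection; see [7, 9, 17] and, for static problems, [3]. Rincón-Zapatero and Santos [11] give conditions for the differentiability of $J^o$ under binding constraints, and examples in which it fails.

- Ross and Witt Nyström [14] proved that the minimizer in $y$ of $f(x,y)$ is differentiable for almost every $x$, provided that $f+\frac\kappa2\|x\|^2-\frac\sigma2\|y\|^2$ is convex for some $\kappa\geq0$ and $\sigma>0$. This is the closest predecessor of Proposition 3.2 that we know. Their statement does not address the integrability of the derivative.

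- For linear-quadratic instances, finite-horizon policies are continuous and piecewise affine [2]. The undiscounted constrained regulator, with constraints that are inactive at the target, reduces to a finite-horizon problem on suitable compact sets [4, 16]. Cordiano, He, and De Schutter [5] recently showed that, for piecewise affine systems, an infinite-horizon value function can have infinitely many affine pieces on a compact set.

- Two mechanisms used below have precedents. Robinson [12] showed that nearly dependent constraints can destroy the Lipschitz continuity of the solution of a quadratic program when the parameter enters the constraint *matrix*. In our instances all matrices are fixed, and the near dependence builds up over many stages. Nishimura and Yano [10] used binding constraints to obtain expanding optimal dynamics under mild discounting.

We know of no earlier linear-quadratic instance whose optimal policy fails to be Lipschitz continuous near an interior state.

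### 3.2. An interior smoothness result

We write $\|\cdot\|$ for the Euclidean norm and $|Z|$ for the Lebesgue measure of a set $Z$. The gradients with respect to the first and second vector arguments are $\nabla_1$ and $\nabla_2$. For $s>0$ and $1<p<\infty$, the *Bessel potential space* is $\mathcal B_p^s(\mathbb R^d)=(I-\Delta)^{-s/2}\mathcal L_p(\mathbb R^d)$. We say that $g^o$ is *of class $\mathcal B^s_p$ near $x^*$* if its components agree, on some neighborhood of $x^*$, with functions in $\mathcal B^s_p(\mathbb R^d)$.

We use four classical facts, all for $1<p<\infty$.

- **(B1)** $\mathcal B^1_p(\mathbb R^d)$ is the Sobolev space $\mathcal W^1_p(\mathbb R^d)$ [18, Chapter V].
- **(B2)** If $p\le q<\infty$ and $s-d/p\ge s'-d/q$, then $\mathcal B^s_p(\mathbb R^d)$ embeds continuously in $\mathcal B^{s'}_q(\mathbb R^d)$ [21, Section 2.7.1].
- **(B3)** If $f\in\mathcal B^s_p(\mathbb R^d)$ and $0<s<1$, then $\|f(\cdot+\tau)-f\|_{\mathcal L_p}=O(\|\tau\|^s)$ [18, Chapter V].
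- **(B4)** A function $f\in\mathcal L_p(\mathbb R^d)$ belongs to $\mathcal B^s_p(\mathbb R^d)$ if, for each $j$, its $\mathcal B^s_p(\mathbb R)$-norm in the $j$-th variable is an $\mathcal L_p$ function of the other variables [20], [21, Section 2.5.13].

**Assumption 3.1.** *(i) The sets $X$ and $D$ are compact and convex with nonempty interiors, and $D(x)\neq\emptyset$ for all $x\in X$.*

*(ii) The reward $h$ is continuous on $D$, and $h(x,y)+\frac\alpha2\|y\|^2$ is concave on $D$ for some $\alpha>0$.*

Linear-quadratic instances satisfy this assumption. Under it, the feasible paths form a convex set that is compact in the product topology, and the total reward is continuous and concave on this set. So $J^o$ is bounded, concave, and upper semicontinuous. By (ii), each state has exactly one optimal path, and $g^o(x)$ is the unique maximizer in Bellman's equation

$$
J^o(x)=\max_{y\in D(x)}\,[h(x,y)+\beta J^o(y)].
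$$

We denote by $\partial J^o(x)$ the set of supergradients of $J^o$ at $x$. It is nonempty and compact for $x\in\operatorname{int}(X)$.

**Proposition 3.2.** *Let Assumption 3.1 hold. Let $\Omega\subset X$ be an open convex set at distance $\delta>0$ from the boundary of $X$, and let $K\triangleq2\max_D|h|/((1-\beta)\delta)$.*

*(i) On every segment in $\Omega$, parametrized by arc length, $g^o$ is absolutely continuous and*

$$
\int\Big\|\frac{dg^o}{dt}\Big\|^2dt\le\frac{2K}\alpha .
$$

*In particular, $\|g^o(x)-g^o(x')\|^2\le(2K/\alpha)\|x-x'\|$ for $x,x'\in\Omega$.*

*(ii) Near every point of $\operatorname{int}(X)$, $g^o$ is of class $\mathcal B^{1/2+1/p}_p$ for $2\le p<\infty$, and of class $\mathcal B^1_p$ for $1<p\le2$.*

**Proof.** (i) Let $x\in\Omega$ and $\xi\in\partial J^o(x)$. The oscillation of $J^o$ is at most $K\delta$, so $\|\xi\|\le K$. The function

$$
F(x',y')=h(x',y')+\beta J^o(y')-\langle\xi,x'\rangle
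$$

attains its maximum over $D$ at $(x,g^o(x))$, and $F+\frac\alpha2\|y'\|^2$ is concave. Hence $F(x',y')\le F(x,g^o(x))-\frac\alpha2\|y'-g^o(x)\|^2$ on $D$. Taking $y'=g^o(x')$ gives

$$
J^o(x')\le J^o(x)+\langle\xi,x'-x\rangle-\tfrac\alpha2\|g^o(x')-g^o(x)\|^2 .
$$

For $x'\in\Omega$ and $\xi'\in\partial J^o(x')$, we add the same inequality with the two points exchanged:

$$
\alpha\|g^o(x')-g^o(x)\|^2\le\langle\xi-\xi',x'-x\rangle.\tag{2}
$$

Now take points $x_i=x+t_ie$ of $\Omega$, with $\|e\|=1$ and $t_0<\dots<t_m$, and choose $\xi_i\in\partial J^o(x_i)$. By (2),

$$
\sum_{i=1}^m\frac{\|g^o(x_i)-g^o(x_{i-1})\|^2}{t_i-t_{i-1}}\le\frac1\alpha\sum_{i=1}^m\langle\xi_{i-1}-\xi_i,e\rangle\le\frac{2K}\alpha .
$$

Thus the derivatives of all piecewise affine interpolants of $g^o$ on the segment have squared $\mathcal L_2$-norm at most $2K/\alpha$. The case $m=1$ gives the Hölder estimate, so the interpolants converge uniformly to $g^o$ as the mesh tends to zero. Weak compactness in $\mathcal L_2$ gives the claim.

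(ii) Let $\chi$ be a smooth function with compact support in $\Omega$. By (i), the restrictions of $\chi g^o$ to lines parallel to the axes are uniformly bounded in $\mathcal W^1_2(\mathbb R)$. By (B1) and (B2), they are uniformly bounded in $\mathcal B_p^{1/2+1/p}(\mathbb R)$ for $2\le p<\infty$. They vanish when the line misses $\Omega$, so (B4) gives $\chi g^o\in\mathcal B_p^{1/2+1/p}(\mathbb R^d)$. In particular $\chi g^o\in\mathcal W^1_2(\mathbb R^d)$. Having compact support, it also lies in $\mathcal W^1_p(\mathbb R^d)=\mathcal B^1_p(\mathbb R^d)$ for $1<p\le2$. ■

**Remark 3.3.** The restriction to the interior is needed. For $X=[0,1]$, $D(x)=[0,x^{1/3}]$, and $h=-(1-x)^2-(1-y)^2$, one has $g^o(x)=x^{1/3}$, which is not in $\mathcal W^1_2((0,1))$.

### 3.3. Extremal policy functions

We call $g^o$ *extremal at* $x^*\in\operatorname{int}(X)$ if both of the following hold:

- it is not of class $\mathcal B^s_p$ near $x^*$ for any $2\le p<\infty$ and $s>\frac12+\frac1p$;
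- it is not Hölder continuous with any exponent larger than $\frac12$ on any neighborhood of $x^*$.

**Lemma 3.4.** *Let Assumption 3.1 hold. Let $\tau_n\to0$ be nonzero vectors, and let $Z_n$ be measurable sets whose points converge uniformly to $x^*\in\operatorname{int}(X)$. If*

$$
|Z_n|\ge\|\tau_n\|^{1+o(1)}\qquad\text{and}\qquad\inf_{x\in Z_n}\|g^o(x+\tau_n)-g^o(x)\|\ge\|\tau_n\|^{1/2+o(1)},
$$

*then $g^o$ is extremal at $x^*$.*

**Proof.** The claim on Hölder exponents is immediate. Suppose that $g^o$ agrees near $x^*$ with a map $f$ whose components are in $\mathcal B_p^s(\mathbb R^d)$, where $p>2$ and $s>\frac12+\frac1p$. Lowering $s$, we may assume $s<1$. Integration over $Z_n$ gives

$$
\|f(\cdot+\tau_n)-f\|_{\mathcal L_p}\ge\|\tau_n\|^{1/2+1/p+o(1)},
$$

which contradicts (B3). If $p=2$ and $s>1$, then (B2) gives $\mathcal B^s_2\subset\mathcal B^1_q$ for some $q>2$, and the previous case applies. ■

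## 4. LOWER BOUNDS FOR LINEAR-QUADRATIC INSTANCES

Both constructions have the same geometry. Near a state $x^*$, the optimal successor lies on an edge of $D(x)$ and can slide along it. The value function has kinks that meet this edge at smaller and smaller angles. For a thin set of states the optimal successor stays on one of these kinks, so a small translation of the edge moves it a long way.

### 4.1. An explicit extremal instance

**Proposition 4.1.** *For every $\beta\in(0,1)$, the optimal policy function of instance (1) is extremal at the interior point*

$$
x^*=\big((1-\beta)v^*,\ v^*,\ \tfrac12+2v^*\big),\qquad v^*=\frac{1+2\beta+5\beta^2}{80}.
$$

*More precisely, let $\tau_n=(n^{-6}\beta^{2n},0,0)$. For all large $n$ there are compact sets $Z_n$, converging uniformly to $x^*$, such that*

$$
|Z_n|=\frac{n^{-15}\beta^{2n+2}}{M(1-\beta)},\qquad\|g^o(x+\tau_n)-g^o(x)\|\ge n^{-6}\beta^{n-1}\quad\text{for }x\in Z_n.\tag{3}
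$$

**Proof.** The point $x^*$ is interior because $0<v^*<\frac1{10}$. We write $z_+=\max\{z,0\}$.

*Step 1: an upper bound on the total reward.* From $a=(1-\beta)c+\beta a'$ we get

$$
-\tfrac14c^2-\tfrac\beta4(c-a')^2=-\tfrac12c^2+\frac{a^2-\beta a'^2}{4(1-\beta)}.
$$

Consider a feasible path $x_t=(a_t,v_t,r_t)$ starting at $x=(a,v,r)$, with deliveries $c_t$. The last term above telescopes, and $\sum_t\beta^tc_t=a/(1-\beta)$. So, for any $\Lambda\in\mathbb R$, the total reward equals

$$
\frac{a^2-4\Lambda a}{4(1-\beta)}+\sum_{t=0}^\infty\beta^t\Big[(\Lambda+4v_t-r_t)c_t-\tfrac12c_t^2-3r_t^2-r_{t+1}^2+\psi(v_t,v_{t+1})\Big].
$$

Put $\rho=r-2v$ and $w=v_1$, and suppose that $w\le1/(3M)$. For $k\ge0$ the constraints give

$$
0\le c_{k+1}\le v_{k+1}\le w,\qquad r_{k+1}\ge\rho_k(w)\triangleq(\rho-2kw)_+ .
$$

Moreover, $\psi$ is nondecreasing in each argument on $[0,1/(3M)]^2$. Hence the total reward is at most $C+\Phi(w)$, where

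$$
\begin{aligned}
C&=\frac{a^2-4\Lambda a}{4(1-\beta)}-3r^2+\max_{0\le c\le v}\big[(\Lambda+4v-r)c-\tfrac12c^2\big],\\
\Phi(w)&=\psi(v,w)+\frac{\beta\,\psi(w,w)}{1-\beta}-(1+3\beta)\sum_{k=0}^\infty\beta^k\rho_k(w)^2\\
&\quad+\sum_{k=0}^\infty\beta^{k+1}\max_{0\le c\le w}\big[(\Lambda+4w-\rho_k(w))c-\tfrac12c^2\big].
\end{aligned}\tag{4}
$$

*Step 2: a family of initial states.* Define the affine function

$$
\begin{aligned}
F_n(u,\rho)&=\frac{1+\beta-2M(1+2\beta)u}{1-\beta}+4(1+3\beta)\sum_{k=0}^{n^2}k\beta^k(\rho-2ku)\\
&\quad-\sum_{k=n}^{n^2}\beta^{k+1}(\rho-4ku)+\frac{\beta^{n+1}}{1-\beta}\big(\rho-(2n-5)u\big).
\end{aligned}
$$

Its coefficients are bounded uniformly in $n$, and

$$
\lim_{n\to\infty}F_n(0,\tfrac12)=\frac{1+\beta}{1-\beta}+\frac{2\beta(1+3\beta)}{(1-\beta)^2}=Mv^*.
$$

Let $\Theta_n$ be the affine bijection that maps $(u,\rho,\ell)$ to $x=(a,v,r)$, where

$$
v=\frac1M\Big(F_n(u,\rho)-\frac{\beta^{n+1}}{1-\beta}\,\ell\Big),\qquad a=(1-\beta)v+\beta^{n+1}u,\qquad r=\rho+2v.\tag{5}
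$$

Its Jacobian determinant has absolute value $\beta^{2n+2}/(M(1-\beta))$.

Let $u_n=1/(4n^2+2)$, and let $Q_n$ be the closed cube with center $(u_n,\frac12,\frac12u_n)$ and side $2n^{-5}$. The sets $\Theta_n(Q_n)$ converge uniformly to $x^*$. On $Q_n$ we have $\rho/(2u)=n^2+\frac12+O(1/n)$. So, for large $n$, every point of $Q_n$ satisfies $x\in\operatorname{int}(X)$ and

$$
0<\ell<u<\frac1{3M},\qquad(2n+3)u<v,\qquad n^2<\frac\rho{2u}<n^2+1.\tag{6}
$$

*Step 3: the optimal path from these states.* Fix $(u,\rho,\ell)\in Q_n$ and $x=\Theta_n(u,\rho,\ell)$. Consider the path

$$
x_0=x,\qquad x_{k+1}=\big(\beta^{(n-k)_+}u,\ u,\ \rho_k(u)\big),\quad k\ge0.\tag{7}
$$

Its deliveries are $c_0=v$, then $c_{k+1}=0$ for $k<n$, and $c_{k+1}=u$ for $k\ge n$. It is feasible, and we claim that it is optimal.

Choose $\Lambda=\rho-(2n+2)u-\ell$. By (6),

$$
\Lambda+4v-r=2v-(2n+2)u-\ell>v,
$$

so the maximum in $C$ is attained at $c=v$. The quantity $\Lambda+4w-\rho_k(w)$ is nondecreasing in $k$. At $w=u$ it equals $-\ell<0$ for $k=n-1$, and $2u-\ell>u$ for $k=n$. Therefore, for all $w$ near $u$, the $k$-th maximum in $\Phi(w)$ is attained at $c=0$ if $k<n$, and at $c=w$ if $k\ge n$. In particular, the total reward of (7) is exactly $C+\Phi(u)$.

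For $w$ near $u$, (6) also gives $\rho_k(w)=\rho-2kw$ if $k\le n^2$, and $\rho_k(w)=0$ otherwise. The last sum in (4) equals

$$
\sum_{k\ge n}\beta^{k+1}\big[(\Lambda-\rho_k(w))w+\tfrac72w^2\big].
$$

So $\Phi$ is a quadratic polynomial near $u$. Differentiating with $x$ and $\Lambda$ fixed, and using (5), we find

$$
\Phi'(u)=F_n(u,\rho)-Mv-\frac{\beta^{n+1}}{1-\beta}\,\ell=0 .
$$

Suppose that another feasible path from $x$ earns $C+\Phi(u)+\gamma$ with $\gamma>0$. Form its convex combination with (7), giving it a small weight $\vartheta>0$. By concavity, the new path earns at least $C+\Phi(u)+\vartheta\gamma$. By Step 1, it earns at most $C+\Phi(u+O(\vartheta))=C+\Phi(u)+O(\vartheta^2)$. This is a contradiction, so (7) is optimal. Hence the second component of $g^o$ satisfies

$$
g^o_2(a,v,r)=u=\frac{a-(1-\beta)v}{\beta^{n+1}}\qquad\text{on }\Theta_n(Q_n).\tag{8}
$$

*Step 4: translations.* Let $Z_n$ be the image under $\Theta_n$ of the closed cube concentric with $Q_n$ and of side $n^{-5}$. Its measure is the one in (3). By (5), adding $\tau_n$ to $x$ leaves $\rho$ unchanged, increases $u$ by $n^{-6}\beta^{n-1}$, and changes $\ell$ by

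$$
(1-\beta)\beta^{-n-1}\,\frac{\partial F_n}{\partial u}\,n^{-6}\beta^{n-1}=O(n^{-6}).
$$

Thus $Z_n+\tau_n\subset\Theta_n(Q_n)$ for large $n$, and (8) yields (3). Lemma 3.4 completes the proof. ■

### 4.2. An open set of two-dimensional instances

In instance (1), the promise $a$ grows at exactly the rate $1/\beta$. We now show that the loss of smoothness does not depend on such an exact relation among the data.

Fix $X=[-2,1]^2$. A *data vector* $\omega\in\mathbb R^{30}$ lists the coefficients of a quadratic polynomial $h$ and of three affine functions $\varphi_1,\varphi_2,\varphi_3$ on $\mathbb R^2\times\mathbb R^2$. It defines the correspondence

$$
D=\{(x,y)\in X\times X:\varphi_i(x,y)\ge0,\ i=1,2,3\}.
$$

A subset of an open set $\mathcal O$ is *residual* if it contains a countable intersection of open dense subsets of $\mathcal O$. By Baire's theorem, such a subset is dense in $\mathcal O$.

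**Proposition 4.2.** *For every $\beta\in(0,1)$ there is a nonempty open set $\mathcal O\subset\mathbb R^{30}$ with the following properties.*

*(i) Every $\omega\in\mathcal O$ defines a linear-quadratic instance. Moreover, one point $y\in X$ satisfies $\varphi_i(x,y)>0$ for all $x\in X$ and all $i$.*

*(ii) For Lebesgue-almost every $\omega\in\mathcal O$, there is a point of $\operatorname{int}(X)$ on no neighborhood of which $g^o$ is Lipschitz continuous.*

*(iii) For every $\omega$ in a residual subset of $\mathcal O$, $g^o$ is extremal at some point of $\operatorname{int}(X)$.*

**Proof.** *Step 1: a reference instance.* Let

$$
A_0=\begin{pmatrix}-1&b\\-b&-1\end{pmatrix},\qquad b=\frac{1-\beta}2 .
$$

This is a rotation multiplied by $\lambda_0=\sqrt{1+b^2}$, and $1<\lambda_0<1/\beta$. With $z=A_0x$, define $\omega_0$ by

$$
\varphi_1=z_1-y_1,\qquad\varphi_2=\varphi_3=z_2-y_2,\qquad h=-\varphi_1-\varphi_2-\|z\|^2-\|y\|^2-z_2y_2 .
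$$

The Hessian of $h$ is negative definite. On $X$ one has $z_1,z_2\ge-1-2b>-2$, so $y=(-2,-2)$ satisfies the three constraints strictly. Hence the properties in (i) hold for all $\omega$ near $\omega_0$.

For such an $\omega$, let $(x,y)\in D$ with $x,y\in\operatorname{int}(X)$. The two statements $y=g^o(x)$ and $\xi\in\partial J^o(x)$ hold together exactly when $(x,y)$ maximizes $h(x',y')+\beta J^o(y')-\langle\xi,x'\rangle$ over $D$. By the Kuhn–Tucker theorem, this happens if and only if there are $\eta\in\partial J^o(y)$ and $\mu_i\ge0$, with $\mu_i\varphi_i(x,y)=0$, such that

$$
\nabla_2h+\beta\eta+\sum_i\mu_i\nabla_2\varphi_i=0,\qquad\xi=\nabla_1h+\sum_i\mu_i\nabla_1\varphi_i .\tag{9}
$$

For $\omega_0$ we have $h\le0$ on $D$ and $h(0,0)=0$, so $g^o(0)=0$. At $x=y=0$, equations (9) give $\xi=\beta A_0^T\eta$. Hence $\partial J^o(0)\subseteq\beta A_0^T\partial J^o(0)$. This set is nonempty and bounded, and $\beta\lambda_0<1$, so $\partial J^o(0)=\{0\}$.

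Strict feasibility makes the correspondence $(\omega,x)\mapsto D(x)$ continuous for $\omega$ near $\omega_0$. Treating $\omega$ as a constant state variable, we see from [19, Theorem 4.6] that $J^o$ is jointly continuous in $(\omega,x)$. Supergradients at interior points are upper semicontinuous under convergence of concave functions [13, Theorem 24.5]. Therefore

$$
\sup\{\|\eta\|:\eta\in\partial J^o(y)\}\to0\qquad\text{as }(\omega,y)\to(\omega_0,0).\tag{10}
$$

*Step 2: properties of all nearby instances.* There are an open disc $V$ centered at $0$ and an open neighborhood $\mathcal N$ of $\omega_0$ such that (i) and the following three statements hold for all $\omega\in\mathcal N$.

**(a)** *For $j=2,3$, the equations $\varphi_1=\varphi_j=0$ define an affine map $y=G_j(x)$. If $x\in V$ and $(x,G_j(x))$ satisfies the remaining constraint, then $g^o(x)=G_j(x)$. In that case, for every $\eta\in\partial J^o(G_j(x))$, the first equation in (9) holds with $\mu_1,\mu_j>0$ and the remaining multiplier zero.*

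Indeed, for $\omega=\omega_0$ and $x=y=\eta=0$, that equation is a nonsingular linear system with solution $\mu_1=\mu_j=1$. So (a) follows from (10) and continuity.

**(b)** *The linear part $A$ of $G\triangleq G_2$ has nonreal eigenvalues $\lambda e^{\pm i\theta}$, with $1<\lambda<1/\beta$.*

This holds because $A$ is close to $A_0$. Let $\bar x$ be the fixed point of $G$. Since $A$ has no real eigenvector, $\|x\|_A\triangleq|\det(x,Ax)|^{1/2}$ is a norm. It depends continuously on $\omega$ and satisfies $\|Ax\|_A=\lambda\|x\|_A$.

**(c)** *Let $e$ be the unit vector near $(0,1)$ that is orthogonal to $\nabla_2\varphi_1$. For $y\in V$ and $\eta\in\partial J^o(y)$, the equations*

$$
\varphi_1(x,y)=0,\qquad\langle\nabla_2h(x,y)+\beta\eta,e\rangle=0
$$

*have a unique solution $x$. It lies in a fixed compact subset of $\operatorname{int}(X)$, and $g^o(x)=y$.*

For $\omega_0$ these equations read $z_1=y_1$ and $z_2=1-2y_2+\beta\eta_2$. When $y=\eta=0$, their solution has $\|x\|=1/\lambda_0<1$ and $\varphi_2=\varphi_3=1$, and the first equation in (9) holds with $\mu=(1,0,0)$. For nearby values, the orthogonality condition says that $\nabla_2h+\beta\eta=-\mu_1\nabla_2\varphi_1$ for some $\mu_1$. By (10) and continuity, $\mu_1$, $\varphi_2$, and $\varphi_3$ remain positive, which proves (c).

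The solution in (c) has the form

$$
x=P(y)+\langle\eta,e\rangle f,\tag{11}
$$

where $P$ is affine and $f\ne0$ is a vector orthogonal to $\nabla_1\varphi_1\neq0$.

*Step 3: the set $\mathcal O$ and a first kink.* Put $\zeta(x)=\varphi_3(x,G(x))$ and $\nu=\nabla\zeta$. Let $\mathcal O$ consist of those $\omega\in\mathcal N$ such that

- $\nu\ne0$ and $\zeta(\bar x)>0$;
- the line $\Gamma=\{\zeta=0\}$ meets the interior of some closed $\|\cdot\|_A$-ball centered at $\bar x$ and contained in $V$.

This set is open. It is nonempty, because it contains the data obtained from $\omega_0$ by setting $\varphi_3=\varphi_2+\delta(\delta-x_1)$ with a small $\delta>0$.

Fix $\omega\in\mathcal O$. Let $q_0$ be the point of $\Gamma$ closest to $\bar x$ in $\|\cdot\|_A$. Put $q(t)=q_0+t\nu^\perp$, where $\perp$ denotes rotation by $\pi/2$. Choose a compact interval $I$ around $0$ so small that, for $t\in I$, the point $q(t)$ lies in the ball above and $\|q(t)-\bar x\|_A<\lambda\|q_0-\bar x\|_A$. Then the points

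$$
y_n(t)\triangleq G^{-n}(q(t)),\qquad t\in I,\ n\ge1,
$$

lie in $V$ and are closer to $\bar x$ than $\Gamma$ is. So $\zeta>0$ at these points.

At $x=q(t)$ all three constraints are active and $G_2(x)=G_3(x)$, so (a) applies with both values of $j$. Let $H(x)=h(x,G(x))$. We have $\nabla_1\varphi_i+A^T\nabla_2\varphi_i=0$ for $i=1,2$, and $\nabla_1\varphi_3+A^T\nabla_2\varphi_3=\nu$. Hence, at $y=G(x)$, equations (9) give

$$
\xi=\nabla H(x)+\beta A^T\eta+\mu_3\nu .\tag{12}
$$

Take the same $\eta$ with $j=2$ and with $j=3$. We obtain two elements of $\partial J^o(q(t))$ whose difference is a nonzero multiple of $\nu$. By Lemma A.1 in the Appendix, there are a compact set $E\subset I$ of positive length, a number $\ell_0>0$, and a Lipschitz continuous map $\xi:E\to\mathbb R^2$ such that

$$
\xi(t)+\ell\nu\in\partial J^o(q(t))\qquad\text{for }t\in E,\ |\ell|\le\ell_0 .
$$

*Step 4: preimages of the kink.* Apply (a) with $j=2$, and (12) with $\mu_3=0$, successively at $y_1(t),\dots,y_n(t)$. For $t\in E$ and $|\ell|\le\ell_0$, this shows that

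$$
\eta_n(t,\ell)\triangleq\sum_{k=0}^{n-1}(\beta A^T)^k\nabla H(y_{n-k}(t))+(\beta A^T)^n(\xi(t)+\ell\nu)
$$

belongs to $\partial J^o(y_n(t))$. By (c) and (11), the state

$$
x_n(t,\ell)\triangleq P(y_n(t))+\langle\eta_n(t,\ell),e\rangle f\qquad\text{satisfies}\qquad g^o(x_n(t,\ell))=y_n(t).\tag{13}
$$

Recall that $\|A^k\|=O(\lambda^k)$ for all integers $k$, and that $\beta\lambda<1<\lambda$. It follows that $x_n(t,\ell)$ is Lipschitz continuous in $t\in E$, uniformly in $n$. It also follows that $x_n(t,\ell)$ converges uniformly to a single point $x^*$, which is interior by (c).

The angle between the $n$-th preimage of the kink and the direction $e$ is measured by the bounded sequence

$$
\epsilon_n\triangleq\lambda^{-n}\langle\nu,A^ne\rangle .
$$

Use the linear coordinates $\sigma=\langle\nabla_1\varphi_1,x\rangle$ and $w=\langle f,x\rangle/\|f\|^2$. The vector $\nabla_2\varphi_1$ is a nonzero multiple of $e^\perp$, and

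$$
\langle e^\perp,A^{-n}\nu^\perp\rangle=\det(e,A^{-n}\nu^\perp)=\lambda^{-2n}\det(A^ne,\nu^\perp)=\lambda^{-n}\epsilon_n .
$$

Since $\varphi_1(x_n(t,\ell),y_n(t))=0$, the coordinates of $x_n(t,\ell)$ are

$$
\sigma=\sigma_n+\kappa\lambda^{-n}\epsilon_nt,\qquad w=w_n(t)+(\beta\lambda)^n\epsilon_n\ell .\tag{14}
$$

Here $\sigma_n$ is a constant, $\kappa\ne0$ does not depend on $n$, and the functions $w_n$ have a common Lipschitz constant $C_0>0$ on $E$.

For those $n$ with $\epsilon_n\ne0$, set

$$
t_n=\frac{\ell_0}{2C_0}(\beta\lambda)^n|\epsilon_n|,\qquad Z_n=\big\{x_n(t,\ell):t\in E\cap(E-t_n),\ |\ell|\le\ell_0/2\big\}.
$$

Let $\tau_n$ be the vector with coordinates $\sigma=\kappa\lambda^{-n}\epsilon_nt_n$ and $w=0$. If $x=x_n(t,\ell)\in Z_n$, then (14) shows that $x+\tau_n=x_n(t+t_n,\ell')$ for some $|\ell'|\le\ell_0$. By (13),

$$
g^o(x+\tau_n)-g^o(x)=t_nA^{-n}\nu^\perp .
$$

Since $t_n\to0$, the length of $E\cap(E-t_n)$ tends to that of $E$. We compute $|Z_n|$ from (14) by Fubini's theorem. For large $n$ with $\epsilon_n\neq0$, we obtain

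$$
\|\tau_n\|\asymp\beta^n\epsilon_n^2,\qquad|Z_n|\asymp\beta^n\epsilon_n^2,\qquad\|g^o(x+\tau_n)-g^o(x)\|\asymp\beta^n|\epsilon_n|\quad\text{on }Z_n,\tag{15}
$$

where $\asymp$ means equality up to factors bounded above and below independently of $n$.

*Step 5: proof of (ii).* By (b), $\epsilon_n=C_1\cos(n\theta+\phi)$ for some $C_1$ and $\phi$. Here $C_1\ne0$, because $e$ and $Ae$ are linearly independent and $\nu\ne0$. If $\theta/\pi$ is irrational, a subsequence of nonzero terms $\epsilon_n$ tends to zero. Along it, the difference quotients in (15) have order $1/|\epsilon_n|$. So $g^o$ is not Lipschitz continuous on any neighborhood of $x^*$.

The quantity $\cos^2\theta=(\operatorname{tr}A)^2/(4\det A)$ is a nonconstant rational function of $\omega$, so each of its level sets has measure zero. Hence $\theta/\pi$ is irrational for almost every $\omega\in\mathcal O$.

*Step 6: proof of (iii).* For $m\ge1$, the set

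$$
\mathcal O_m=\{\omega\in\mathcal O:\ 0<|\epsilon_n|<2^{-n^2}\text{ for some }n\ge m\}
$$

is open. To see that it is dense, start from any $\omega\in\mathcal O$ with $\theta/\pi$ irrational. Choose $n\ge m$ so that $|\epsilon_n|+2^{-n^2}$ is as small as desired. Changing $\nabla_1\varphi_3$ adds an arbitrary vector to $\nu$ and leaves $A$ and $e$ unchanged. The norms of the vectors $\lambda^{-n}A^ne$ are bounded away from zero. So a change of size $O(|\epsilon_n|+2^{-n^2})$ makes $\epsilon_n=2^{-n^2-1}$, which proves density.

If $\omega\in\bigcap_m\mathcal O_m$, then $0<|\epsilon_n|<2^{-n^2}$ along a subsequence. On this subsequence $\beta^n=|\epsilon_n|^{o(1)}$, so (15) gives the hypotheses of Lemma 3.4. ■

### 4.3. Comparison with the finite-horizon case

Let $g_N$ be the first-stage optimal policy of the problem with $N$ stages and zero final reward. For a linear-quadratic instance, $g_N$ is continuous and piecewise affine [2], hence Lipschitz continuous. The next result bounds from below the Lipschitz constant of any accurate approximation of $g^o$, and in particular that of $g_N$.

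**Proposition 4.3.** *For instance (1) there is $c_\beta>0$, depending only on $\beta$, such that the following hold.*

*(i) For all sufficiently small $\varepsilon>0$, every map $f:X\to\mathbb R^3$ with $\sup_X\|f-g^o\|\le\varepsilon$ has Lipschitz constant at least*

$$
\frac{c_\beta}{\varepsilon\,\log^6(1/\varepsilon)} .
$$

*(ii) For all sufficiently large $N$, the Lipschitz constant of $g_N$ is at least $c_\beta N^{-6}\beta^{-N/2}$.*

**Proof.** (i) Let $n$ be the largest positive integer with $n^{-6}\beta^{n-1}\ge4\varepsilon$. Then $n=O(\log(1/\varepsilon))$, and $n\to\infty$ as $\varepsilon\to0$. For $x\in Z_n$, (3) gives

$$
\frac{\|f(x+\tau_n)-f(x)\|}{\|\tau_n\|}\ge\frac{n^{-6}\beta^{n-1}-2\varepsilon}{n^{-6}\beta^{2n}}\ge\frac{\beta^{-n-1}}2>\frac1{8\varepsilon(n+1)^6},
$$

where the last inequality uses the maximality of $n$.

(ii) The point $g_N(x)$ maximizes over $D(x)$ a function that differs from $h(x,\cdot)+\beta J^o$ by at most $\beta^N\max_D|h|/(1-\beta)$. Strong concavity of the latter function gives

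$$
\frac\alpha2\|g_N(x)-g^o(x)\|^2\le\frac{2\beta^N\max_D|h|}{1-\beta}.
$$

Apply (i) with $\varepsilon$ a constant multiple of $\beta^{N/2}$, and decrease $c_\beta$ if necessary. ■

**Remark 4.4.** The proof of (i) uses only a neighborhood of $x^*$, and on interior sets the bound is optimal up to the logarithm. In the setting of Proposition 3.2, put

$$
f_j(x)=\inf_{x'\in\Omega}\big[g^o_j(x')+L\|x-x'\|\big].
$$

Each $f_j$ is $L$-Lipschitz, and the Hölder estimate gives $0\le g^o_j-f_j\le K/(2\alpha L)$ on $\Omega$.

## 5. HOW MUCH SMOOTHNESS CAN BE ASSUMED A PRIORI?

### 5.1. One state variable

**Proposition 5.1.** *For every linear-quadratic instance with $d=1$, $g^o$ is Lipschitz continuous on $X$.*

**Proof.** Let $\hat g(x)$ maximize $h(x,\cdot)+\beta J^o$ over all of $X$. Adding the strong concavity inequalities at two states gives

$$
\alpha|\hat g(x)-\hat g(x')|^2\le\Big|\frac{\partial^2h}{\partial x\,\partial y}\Big|\,|x-x'|\,|\hat g(x)-\hat g(x')|,
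$$

so $\hat g$ is Lipschitz continuous. Since $D$ is a polygon, the endpoints of the interval $D(x)$ are Lipschitz continuous in $x$. By concavity, $g^o(x)$ is the median of $\hat g(x)$ and these two endpoints. ■

### 5.2. Two or more state variables

**Theorem 5.2.** *Fix $d\ge2$, $\beta\in(0,1)$, $2\le p<\infty$, and $s>0$. For problems with this dimension and discount factor, the following are equivalent.*

*(i) $s\le\frac12+\frac1p$.*

*(ii) Under Assumption 3.1, $g^o$ is always of class $\mathcal B^s_p$ near every point of $\operatorname{int}(X)$.*

*(iii) For every linear-quadratic instance, $g^o$ is of class $\mathcal B^s_p$ near every point of $\operatorname{int}(X)$.*

*If $d\ge3$ and $\beta$ is rational, one may restrict (iii) to instances with rational data.*

**Proof.** Proposition 3.2 shows that (i) implies (ii), and (iii) is a special case of (ii). Propositions 4.2 and 4.1 show that (iii) implies (i) for $d=2$ and $d=3$.

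For $d>3$, add to instance (1) a state vector $x''\in[-1,1]^{d-3}$, with no further constraints and with the additional reward $-\|x''\|^2-\|y''\|^2$. The new optimal policy is $(g^o(x),0)$. Lemma 3.4 applies to the sets $Z_n\times[-1/n,1/n]^{d-3}$ and the vectors $(\tau_n,0)$. ■

For the approximation schemes of [6], with $d\ge2$ and a general convex correspondence, this has the following consequences.

- Membership of $g^o$ in $\mathcal B^1_p$ can still be assumed in the interior for $1<p\le2$, even for a nondifferentiable reward. It cannot be assumed for any $p>2$.
- Restricting attention to quadratic rewards and linear constraints does not raise the guaranteed order for any $p\ge2$.
- The Lipschitz hypothesis of [6, Proposition 4.3] cannot be justified by perturbing the data. For $d=2$ it fails on a set of linear-quadratic instances that has positive measure and is not meager.
- Mild discounting does not help, since the constructions work for every $\beta<1$.

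## 6. EXTENSIONS

Three questions are left open. First, for $1<p<2$ we have proved that $g^o$ is locally of class $\mathcal B^1_p$, but we have not found the best order for linear-quadratic instances. Second, Proposition 4.2 (ii) gives only the failure of Lipschitz continuity for almost all data in $\mathcal O$. We do not know whether extremal instances can fill a set of positive measure. Third, our extremal instances with $d=2$ come from Baire's theorem, and we do not know whether one exists with rational data.

## APPENDIX

The following lemma was used in Step 3 of the proof of Proposition 4.2.

**Lemma A.1.** *Let $J$ be concave on an open convex subset of $\mathbb R^2$ that contains the segment $q(t)=q_0+t\nu^\perp$, $t\in I$, where $\nu\ne0$ and $I$ is a nondegenerate compact interval. Suppose that each set $\partial J(q(t))$ contains two points whose difference is a nonzero multiple of $\nu$. Then there are a compact set $E\subset I$ of positive length, a number $\ell_0>0$, and a Lipschitz continuous map $\xi:E\to\mathbb R^2$ such that $\xi(t)+\ell\nu\in\partial J(q(t))$ for all $t\in E$ and $|\ell|\le\ell_0$.*

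**Proof.** After rescaling, we may assume $\|\nu\|=1$. Let $m(t)$ be the right derivative of the concave function $J\circ q$. It is monotone and bounded on $I$, hence differentiable almost everywhere.

For a positive integer $k$ and rational numbers $r_1<r_2$, let $E(k,r_1,r_2)$ be the set of $t\in I$ such that

$$
|m(t')-m(t)|\le k|t'-t|\ \ \text{for all }t'\in I,\qquad m(t)\nu^\perp+r_i\nu\in\partial J(q(t))\ \ \text{for }i=1,2 .
$$

This set is closed. Indeed, if its points $t_j$ converge to $t$, the first condition forces $m(t_j)\to m(t)$. Both conditions then pass to the limit, since $\partial J$ has a closed graph.

Let $m$ be differentiable at an interior point $t$ of $I$. Since $m$ is bounded, the first condition holds for some $k$. Also $J\circ q$ is differentiable at $t$, so every element of $\partial J(q(t))$ has component $m(t)$ along $\nu^\perp$. By hypothesis and convexity, $\partial J(q(t))$ is then a nondegenerate segment parallel to $\nu$. So the second condition holds for some $r_1<r_2$.

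Thus countably many sets $E(k,r_1,r_2)$ cover almost all of $I$, and one of them has positive length. Take it as $E$, and put $\xi(t)=m(t)\nu^\perp+\frac12(r_1+r_2)\nu$ and $\ell_0=\frac12(r_2-r_1)$. ■
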